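# A short proof of the asymptotic normality of empirical extreme Wang risk measures for heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme Wang risk measure is a weighted average of the quantiles, or of their powers, above a high level. El Methni and Stupfler showed that the plug-in estimators of finitely many such measures are jointly asymptotically normal at intermediate levels. Their theorem concerns independent, identically distributed heavy-tailed data, under a second-order condition, a bias condition and an integrability condition on the weights. Its proof rests on a weighted Brownian approximation of the tail quantile process. We give a short proof that needs no such approximation: Rényi's representation and dominated convergence reduce the theorem to Lyapunov's central limit theorem. The integrability condition is slightly weakened along the way. Their two companion theorems follow in a few lines, the one on extrapolation needing an additional growth condition when it is stated for the relative error.

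**AMS Subject Classifications:** 60F05, 62G30, 62G32.

**Keywords:** asymptotic normality, distortion risk measure, heavy-tailed distribution, L-statistic, Rényi representation.

## 1 Introduction

Insurers, banks and hydrologists all need numerical summaries of events that seldom occur. A high quantile, or Value-at-Risk (VaR), marks where the tail begins but says little about what lies beyond it. The distortion risk measures (DRMs) of Wang (1996) average the quantiles against a weight chosen by the user. El Methni and Stupfler (2017), hereafter EMS, moved this weight above a level tending to 1. The resulting class contains the extreme VaR, the extreme Tail Value-at-Risk and the Conditional Tail Moments of El Methni *et al.* (2014).

The central result of EMS is their Theorem 2, the joint asymptotic normality of the plug-in estimators at intermediate levels. (Our numbering follows the manuscript version of EMS, which has its proofs in an Appendix.) Two features make it delicate. The weight is an arbitrary measure subject to one integrability condition, so it may be discrete or singular. It may also charge the most extreme quantiles, which the sample does not estimate consistently. EMS handle both through the weighted Brownian approximation of the tail quantile process (Drees, 1998; de Haan and Ferreira, 2006, Theorem 2.4.8), which is itself derived from strong approximation theory.

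Sums of extreme order statistics have a long history. Csörgő *et al.* (1991) determined the limit laws of unweighted sums. Weighted sums were studied by Viharos (1993) and, for powers of logarithms with regularly varying weights, by Oluoch and Viharos (2021). El Methni and Stupfler (2018) considered trimmed and winsorised extreme Wang DRMs. We know of no earlier proof of the theorem of EMS, for general weights, that does without a Gaussian approximation of the quantile process.

This note gives such a proof. Rényi's representation writes each empirical quantile as a true quantile at a randomly perturbed level. Almost surely, the perturbation tends to zero pointwise and is bounded above uniformly. These two facts allow dominated convergence to remove both the second-order term and the nonlinearity, over the whole range of integration at once. What remains is a weighted sum of independent exponential variables.

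Linearizing an L-statistic in the exponential variables of Rényi (1953) is the method of Chernoff *et al.* (1967), which is the closest antecedent of our argument. The representation is also standard in tail index estimation, see Section 3.2 of de Haan and Ferreira (2006) and Gardes and Girard (2008). Our contribution is the treatment of the remainders, which needs neither a truncation nor any smoothness of the weight or of the quantile function.

Section 2 defines the risk measures. Section 3 states the results, the main one being Theorem 2. Section 4 compares the two proofs. The Appendix contains all the arguments.

## 2 Extreme Wang risk measures

Let $X$ be a positive random variable with distribution function $F$ and quantile function $q(\alpha)=\inf\{x : F(x)\ge\alpha\}$. Write $U(t)=q(1-1/t)$ for $t>1$. A distortion function is a nondecreasing, right-continuous function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Thus $dg$ is a probability measure on $(0,1]$, and integrals without limits are taken over this interval.

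For $a>0$ and $\beta\in(0,1)$, the Wang DRM of $X^a$ above level $\beta$ is

$$R_{g,\beta}(X^a)=\int [q(1-(1-\beta)s)]^a\,dg(s). \tag{1}$$

The choice $g(s)=\mathbb I\{s=1\}$ with $a=1$ gives the VaR. When $F$ is continuous, $g(s)=s$ gives $\mathbb E(X^a\mid X>q(\beta))$.

If $q$ is continuous on $[\beta,1)$, Tonelli's theorem identifies (1) with the distorted expectation

$$\int_0^\infty g\left(\min\left[1,\frac{\mathbb P(X^a>x)}{1-\beta}\right]\right)dx.$$

EMS start from this expression, assume such continuity near 1, and then work with (1). We use only (1).

## 3 Framework

### 3.1 Assumptions

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of $X$, and let $\widehat q_n(\alpha)=X_{\lceil n\alpha\rceil,n}$. The levels $\beta_n\in(0,1)$ are intermediate:

$$\beta_n\to1\quad\text{and}\quad k:=n(1-\beta_n)\to\infty. \tag{2}$$

The number $k$ need not be an integer. The tail is described by the usual second-order condition.

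**Condition $\mathcal C_2(\gamma,\rho,A)$:** $\gamma>0$, $\rho\le0$, the function $A$ is measurable, has constant sign and tends to 0 at infinity, and for all $x>0$,

$$\lim_{t\to\infty}\frac1{A(t)}\left(\frac{U(tx)}{U(t)}-x^\gamma\right)=x^\gamma h_\rho(x),\qquad h_\rho(x):=\int_1^x u^{\rho-1}du.$$

The accompanying bias condition is

$$\sqrt k\,A(n/k)\to\lambda\in\mathbb R. \tag{3}$$

Finally, $g_1,\dots,g_d$ denote distortion functions and $a_1,\dots,a_d$ positive numbers. The integrability condition is

$$\forall j\in\{1,\dots,d\},\quad \int s^{-a_j\gamma-1/2}\,dg_j(s)<\infty. \tag{4}$$

EMS require (4) with the exponent $-a_j\gamma-1/2-\eta$ for some $\eta>0$, which is a stronger assumption.

### 3.2 The estimator based on an asymptotic equivalent

Given an estimator $\widehat\gamma_n$ of $\gamma$, the first estimator of EMS is

$$\widehat R^{AE}_{g,\beta_n}(X^a)=X_{\lceil n\beta_n\rceil,n}^a\int s^{-a\widehat\gamma_n}dg(s).$$

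We include its limit theorem because it follows at once from the lemmas needed for Theorem 2.

**Theorem 1.** *Assume (2).*

1. *Suppose that $U$ is regularly varying with index $\gamma>0$, that $\widehat\gamma_n\xrightarrow{\mathbb P}\gamma$, and that $\int s^{-a\gamma-\eta}dg(s)<\infty$ for some $\eta>0$. Then $\widehat R^{AE}_{g,\beta_n}(X^a)/R_{g,\beta_n}(X^a)\xrightarrow{\mathbb P}1$.*

2. *Suppose that $\mathcal C_2(\gamma,\rho,A)$, (3) and (4) hold, and that*
$$\sqrt k\left(\widehat\gamma_n-\gamma,\ \frac{X_{\lceil n\beta_n\rceil,n}}{q(\beta_n)}-1\right)\xrightarrow{d}(\Gamma,\Theta).$$
*Then, jointly in $j\in\{1,\dots,d\}$,*
$$\sqrt k\left(\frac{\widehat R^{AE}_{g_j,\beta_n}(X^{a_j})}{R_{g_j,\beta_n}(X^{a_j})}-1\right)\xrightarrow{d}a_j\left(\Theta+\frac{\int s^{-a_j\gamma}\,[\Gamma\log(1/s)-\lambda h_\rho(1/s)]\,dg_j(s)}{\int s^{-a_j\gamma}dg_j(s)}\right).$$

### 3.3 The functional plug-in estimator

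Replacing $q$ by $\widehat q_n$ in (1) gives

$$\widehat R^{PL}_{g,\beta_n}(X^a)=\int[\widehat q_n(1-ks/n)]^a\,dg(s)=\int X^a_{n-\lfloor ks\rfloor,n}\,dg(s).$$

The main theorem is the following.

**Theorem 2.** *Assume $\mathcal C_2(\gamma,\rho,A)$, (2), (3) and (4). Then*

$$\sqrt k\left(\frac{\widehat R^{PL}_{g_j,\beta_n}(X^{a_j})}{R_{g_j,\beta_n}(X^{a_j})}-1\right)_{1\le j\le d}\xrightarrow{d}\mathcal N(0,V),$$

*where*

$$V_{i,j}=a_ia_j\gamma^2\,\frac{\iint\min(s,t)\,s^{-a_i\gamma-1}t^{-a_j\gamma-1}\,dg_i(s)\,dg_j(t)}{\int s^{-a_i\gamma}dg_i(s)\int t^{-a_j\gamma}dg_j(t)}.$$

This contains Theorem 2 of EMS, including the cases $\rho=0$ and $\lambda\ne0$, and hence also their Corollary 1. It is slightly more general: $g(s)=s^{a\gamma+1/2}/\log^2(e/s)$ satisfies (4) but fails their condition for every $\eta>0$.

### 3.4 Extrapolation to higher levels

Let $\delta_n\in(0,1)$ and $x_n=(1-\beta_n)/(1-\delta_n)$. Following Weissman (1978), any estimator $\widehat R_{g,\beta_n}(X^a)$ is carried to level $\delta_n$ by setting

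$$\widehat R^W_{g,\delta_n}(X^a;\beta_n)=x_n^{a\widehat\gamma_n}\,\widehat R_{g,\beta_n}(X^a).$$

**Theorem 3.** *Assume $\mathcal C_2(\gamma,\rho,A)$ with $\rho<0$, (2), (3), (4) and $x_n\to\infty$. Suppose that $\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow{d}\xi$ and that $\widehat R_{g_j,\beta_n}(X^{a_j})/R_{g_j,\beta_n}(X^{a_j})=1+\mathrm O_{\mathbb P}(k^{-1/2})$ for each $j$. Put $Q_{j,n}=\widehat R^W_{g_j,\delta_n}(X^{a_j};\beta_n)/R_{g_j,\delta_n}(X^{a_j})$. Then*

$$\frac{\sqrt k}{\log x_n}\,(\log Q_{j,n})_{1\le j\le d}\xrightarrow{d}(a_j\xi)_{1\le j\le d}.$$

*If moreover $\log x_n=\mathrm o(\sqrt k)$, the same holds with $Q_{j,n}-1$ in place of $\log Q_{j,n}$.*

The manuscript of EMS states the second conclusion without the condition $\log x_n=\mathrm o(\sqrt k)$, but the condition cannot be dropped. The other hypotheses allow $\delta_n=1-e^{-n}$, for which $\sqrt k/\log x_n\to0$. With probability tending to 1, the normalized relative error is at least $-\sqrt k/\log x_n$, so any limit must then be nonnegative. This rules out the nondegenerate Gaussian limit that the Hill estimator gives for $\xi$.

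## 4 Discussion

The proof of Theorem 2 in EMS starts from the weighted Brownian approximation. It cuts the integral at a point tuned to $k$, bounds the lower piece through the sample maximum and Potter's bounds, and expands the upper piece uniformly. Two bias terms are then computed separately and found to cancel. One can shorten that argument by applying the approximation directly to $X^a$, but the whole probabilistic difficulty then sits in the quoted approximation.

The proof below needs no Brownian motion, no coupling, no tightness in a function space and no cut-off. Its only distributional limit theorem is Lyapunov's. The bias never has to be evaluated, since it enters as the difference of one function at two nearby points. The proof also explains the extra $\eta$ in EMS. A bound on $s^{-1/2}W(s)$ that is uniform in $s$, for a Brownian motion $W$, must lose a factor because of the law of the iterated logarithm. A bound on its second moment at each $s$ loses nothing, and such a bound is all that an integral requires.

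Our argument relies on independence through Rényi's representation. It therefore does not replace the Gaussian approximations available for dependent data (Drees, 2003).

## Appendix

Let $E_1,E_2,\dots$ be a single sequence of independent standard exponential variables. We use four classical facts.

**(a)** Under $\mathcal C_2(\gamma,\rho,A)$, we have $A(tx)/A(t)\to x^\rho$ as $t\to\infty$, and the convergence in $\mathcal C_2(\gamma,\rho,A)$ is uniform for $x$ in compact subsets of $(0,\infty)$. See Theorem 2.3.3 in de Haan and Ferreira (2006), and the uniform convergence theorem (Bingham *et al.*, 1987, Theorem 3.1.16) applied to $t^{-\gamma}U(t)$.

**(b)** For each $n$, the decreasing order statistics of $n$ independent standard exponential variables have the joint law of $(\sum_{i=m}^nE_i/i)_{1\le m\le n}$ (Rényi, 1953).

**(c)** A series of independent centered variables with summable variances converges almost surely (Billingsley, 1995, Theorem 22.6).

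**(d)** If real numbers $c_{n,i}$ satisfy $\max_{i\le n}|c_{n,i}|\to0$ and $\sum_{i\le n} c_{n,i}^2\to\sigma^2<\infty$, then $\sum_{i\le n} c_{n,i}(E_i-1)\xrightarrow{d}\mathcal N(0,\sigma^2)$. For $\sigma>0$ this is Lyapunov's theorem (Billingsley, 1995, Theorem 27.3), since $\sum_i|c_{n,i}|^3\to0$. For $\sigma=0$ it is Chebyshev's inequality.

### Proofs of the main results

When a single pair $(g_j,a_j)$ is considered, we drop the index $j$. Write $b=a\gamma$, $t_n=n/k$ and $I(u)=\int s^{-u}dg(s)$. The departure from an exact Pareto tail is measured by

$$r_n(x)=\sqrt k\left(\frac{U(t_nx)^a}{U(t_n)^a}-x^b\right).$$

With this notation, (1) reads

$$\frac{R_{g,\beta_n}(X^a)}{U(t_n)^a}=I(b)+\frac1{\sqrt k}\int r_n(1/s)\,dg(s). \tag{5}$$

For $s\in(0,1]$, define

$$T_n(s)=\sum_{ks<i\le n}\frac{E_i}i-\log\frac n{ks},\qquad Z_n(s)=\sqrt{ks}\sum_{ks<i\le n}\frac{E_i-1}i,\qquad \varepsilon_n(s)=\min\left(1,\frac1{\sqrt{ks}}\right).$$

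The variable $X$ has the law of $U(e^{E_1})$ and $U$ is nondecreasing, so (b) gives, for each $n$,

$$\left(X_{n-\lfloor ks\rfloor,n}\right)_{0<s\le1}\stackrel d=\left(U\big(t_ne^{T_n(s)}/s\big)\right)_{0<s\le1}. \tag{6}$$

Lemmas 1, 2 and 3 below give the properties of $r_n$, $T_n$ and $Z_n$, respectively. The three proofs that follow are independent of one another.

**Proof of Theorem 1.** We have

$$\frac{\widehat R^{AE}_{g,\beta_n}(X^a)}{R_{g,\beta_n}(X^a)}=\left(\frac{X_{\lceil n\beta_n\rceil,n}}{U(t_n)}\right)^a I(a\widehat\gamma_n)\left(\frac{R_{g,\beta_n}(X^a)}{U(t_n)^a}\right)^{-1}.$$

In both parts, the Laplace transform $I$ is finite in a neighborhood of $b$. It is therefore differentiable at $b$, with $I'(b)=\int s^{-b}\log(1/s)\,dg(s)$.

In part 1, Lemma 2 gives $T_n(1)\to0$ almost surely. Since $U$ is monotone and regularly varying, (6) shows that the first factor tends to 1 in probability. The second tends to $I(b)$ in probability. For large $t$ we have $U(2t)^a\le2^{b+\eta}U(t)^a$, so iteration and monotonicity give $U(t_n/s)^a/U(t_n)^a\le(2/s)^{b+\eta}$ for large $n$. By dominated convergence, the third factor tends to $1/I(b)$.

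In part 2, Lemma 1 and dominated convergence show that the integral in (5) tends to $a\lambda\int s^{-b}h_\rho(1/s)\,dg(s)$. The delta method, applied to the $d$ products together, gives the stated limit. ∎

**Proof of Theorem 2.** The statement only concerns distributions, so we may treat (6) as an equality, for all $j$ at once. Fix $j$. By (4), the measure $d\mu(s)=s^{-b-1/2}dg(s)$ is finite. The definition of $r_n$ gives the exact identity

$$\sqrt k\,\frac{\widehat R^{PL}_{g,\beta_n}(X^a)-R_{g,\beta_n}(X^a)}{U(t_n)^a}=\int\sqrt{ks}\,\big(e^{bT_n(s)}-1\big)\,d\mu(s)+\int\Big[r_n\big(e^{T_n(s)}/s\big)-r_n(1/s)\Big]dg(s). \tag{7}$$

By Lemma 2, almost surely, $T_n\to0$ pointwise and $T_n\le K$ for a finite random $K\ge1$ that does not depend on $n$ or $s$.

*The second integral tends to 0 almost surely.* Fix an outcome with these two properties. The function $e^{T_n(s)}/s=t_n^{-1}\exp(\sum_{ks<i\le n}E_i/i)$ is nonincreasing in $s$. Hence, for all large $n$ and all $s\in(0,1]$,

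$$1/2\le e^{T_n(1)}\le e^{T_n(s)}/s\le e^K/s.$$

By Lemma 1(ii) with $\theta=1/2$, the integrand is bounded in absolute value by a constant multiple of $s^{-b-1/2}$. By Lemma 1(i), it tends to 0 for each $s$. Dominated convergence applies.

*The first integral equals $b\int Z_n\,d\mu+\mathrm o_{\mathbb P}(1)$.* Write $e^{bT_n}-1=bT_n\varphi_n$, where $\varphi_n(s)=\int_0^1e^{vbT_n(s)}dv$. Almost surely, $0<\varphi_n\le e^{bK}$ and $\varphi_n\to1$ pointwise. Lemma 2 and the Cauchy–Schwarz inequality give

$$\left|\int\sqrt{ks}\,T_n\varphi_n\,d\mu-\int Z_n\,d\mu\right|\le\|Z_n\|_{L^2(\mu)}\,\|\varphi_n-1\|_{L^2(\mu)}+e^{bK}\int\varepsilon_n\,d\mu.$$

By bounded convergence, $\|\varphi_n-1\|_{L^2(\mu)}\to0$ almost surely and $\int\varepsilon_n\,d\mu\to0$. By Lemma 3, $\mathbb E\|Z_n\|^2_{L^2(\mu)}\le2\mu((0,1])$, so $\|Z_n\|_{L^2(\mu)}=\mathrm O_{\mathbb P}(1)$. The right-hand side is thus $\mathrm o_{\mathbb P}(1)$.

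*Conclusion.* By (5) and Lemma 1(ii), $R_{g,\beta_n}(X^a)/U(t_n)^a\to I(b)\in[1,\infty)$. Restoring the index $j$, we obtain from (7) that

$$\sqrt k\left(\frac{\widehat R^{PL}_{g_j,\beta_n}(X^{a_j})}{R_{g_j,\beta_n}(X^{a_j})}-1\right)=\frac{a_j\gamma}{\int s^{-a_j\gamma}dg_j(s)}\int Z_n\,d\mu_j+\mathrm o_{\mathbb P}(1),$$

where $d\mu_j(s)=s^{-a_j\gamma-1/2}dg_j(s)$. By Lemma 3, these $d$ variables converge jointly to $\mathcal N(0,V)$. ∎

**Proof of Theorem 3.** Since $\rho<0$, Lemma 1(ii) applies with $\theta=0$. Therefore

$$\frac{R_{g,\delta_n}(X^a)}{U(t_n)^a}=\int\left[(x_n/s)^b+\frac{r_n(x_n/s)}{\sqrt k}\right]dg(s)=x_n^b\,I(b)\big(1+\mathrm O(k^{-1/2})\big).$$

The same holds with $(\beta_n,1)$ in place of $(\delta_n,x_n)$. Taking the quotient of these two relations, and using the assumption on the intermediate estimator, we get

$$\log Q_{j,n}=a_j(\widehat\gamma_n-\gamma)\log x_n+\mathrm O_{\mathbb P}(k^{-1/2}),$$

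the logarithm being defined with probability tending to 1. The first claim follows because $\log x_n\to\infty$. If $\log x_n=\mathrm o(\sqrt k)$, then $\log Q_{j,n}\xrightarrow{\mathbb P}0$, so $Q_{j,n}-1=(1+\mathrm o_{\mathbb P}(1))\log Q_{j,n}$. ∎

### Preliminary results and their proofs

The first lemma is deterministic. Its second part uses the dyadic telescoping familiar from the theory of regular variation.

**Lemma 1.** *Assume $\mathcal C_2(\gamma,\rho,A)$, (2) and (3).*

*(i) $r_n(x)\to a\lambda x^bh_\rho(x)$ uniformly on compact subsets of $(0,\infty)$.*

*(ii) If $\theta\ge0$ and $\theta>\rho$, there is a constant $C$ such that $|r_n(x)|\le Cx^{b+\theta}$ for all large $n$ and all $x\ge1/2$.*

**Proof of Lemma 1.** Put $L(t)=t^{-b}U(t)^a$, so that $r_n(x)=\sqrt k\,x^b\,[L(t_nx)/L(t_n)-1]$. By (a), locally uniformly in $x$,

$$\frac{L(tx)}{L(t)}=\big(1+A(t)[h_\rho(x)+\mathrm o(1)]\big)^a=1+aA(t)[h_\rho(x)+\mathrm o(1)].$$

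This proves (i).

For (ii), put $D=|A|L$, so that $D(2t)/D(t)\to2^\rho$, and fix $c\in(2^\rho,2^\theta)$. There is a constant $C_0$ such that, for all large $t$,

$$D(2t)\le cD(t)\quad\text{and}\quad\sup_{1/2\le z\le2}|L(tz)-L(t)|\le C_0D(t).$$

Write $x\ge1/2$ as $2^mz$, with an integer $m\ge0$ and $z\in[1/2,1)$. Summing the increments of $L$ along $t,2t,\dots,2^mt,xt$, and using $2^{i\theta}\le(2x)^\theta$ for $i\le m$, gives

$$|L(tx)-L(t)|\le C_0D(t)\sum_{i=0}^mc^i\le C_0D(t)\,(2x)^\theta\sum_{i=0}^\infty(c2^{-\theta})^i.$$

Take $t=t_n$ and multiply by $\sqrt k\,x^b/L(t_n)$. Since $\sqrt k\,|A(t_n)|$ is bounded, (ii) follows. ∎

The other two lemmas do not involve the distribution of $X$.

**Lemma 2.** *Assume (2). For all $n$ and $s\in(0,1]$,*

$$|\sqrt{ks}\,T_n(s)-Z_n(s)|\le\varepsilon_n(s).$$

*Moreover, almost surely, $T_n(s)\to0$ for every $s\in(0,1]$, and there is a finite random $K\ge1$ such that $T_n(s)\le K$ for all $n$ and $s$.*

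**Proof of Lemma 2.** Let $u=ks$ and $m=\lfloor u\rfloor+1$, so that $u<m\le u+1$ and $m\le n$. Then

$$T_n(s)=\sum_{i=m}^n\frac{E_i-1}i+\Delta,\qquad\text{with}\quad\Delta=\sum_{i=m}^n\frac1i-\log\frac nu.$$

Comparison with an integral gives $0\le\sum_{i=m}^n1/i-\log(n/m)\le1/m$, and so

$$-\log(1+1/u)\le\Delta\le\min(1,1/u).$$

For $x>0$, both $\log(1+x)$ and $\min(1,x)$ are at most $\min(x,\sqrt x)$. Hence $|\Delta|\le\min(1/u,1/\sqrt u)$, which is the first claim. In particular $\Delta\to0$ for fixed $s$.

By (c), the series $\sum_i(E_i-1)/i$ converges almost surely. On that event, the blocks $\sum_{i=m}^n(E_i-1)/i$ are bounded, and they tend to 0 as $m\to\infty$, uniformly in $n\ge m$. Since $\Delta\le1$, the second claim follows with $K=1+\sup_{1\le m\le n<\infty}|\sum_{i=m}^n(E_i-1)/i|$. ∎

**Lemma 3.** *Assume (2). Then $\mathbb E[Z_n(s)^2]\le2$ for all $n$ and $s$. For any finite measures $\mu_1,\dots,\mu_d$ on $(0,1]$,*

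$$\left(\int Z_n\,d\mu_j\right)_{1\le j\le d}\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\Sigma_{i,j}=\iint\frac{\min(s,t)}{\sqrt{st}}\,d\mu_i(s)\,d\mu_j(t).$$

**Proof of Lemma 3.** With $m=\lfloor k\max(s,t)\rfloor+1$, we have

$$\mathbb E[Z_n(s)Z_n(t)]=k\sqrt{st}\sum_{i=m}^n\frac1{i^2}\qquad\text{and}\qquad\frac1m-\frac1n\le\sum_{i=m}^n\frac1{i^2}\le\frac1m+\frac1{m^2}.$$

This covariance lies in $[0,2]$. Since $k\to\infty$ and $k/n\to0$, it tends to $\sqrt{st}/\max(s,t)=\min(s,t)/\sqrt{st}$.

Let $w\in\mathbb R^d$ and $\nu=\sum_jw_j\mu_j$. Then

$$\int Z_n\,d\nu=\sum_{i=1}^nc_{n,i}(E_i-1),\qquad c_{n,i}=\int\frac{\sqrt{ks}}i\,\mathbb I\{ks<i\}\,d\nu(s).$$

The last integrand is at most $\varepsilon_n(s)$, because $i\ge\max(1,ks)$ wherever it is nonzero. Bounded convergence now gives

$$\max_i|c_{n,i}|\le\int\varepsilon_n\,d|\nu|\to0\qquad\text{and}\qquad\sum_ic_{n,i}^2=\iint\mathbb E[Z_n(s)Z_n(t)]\,d\nu(s)\,d\nu(t)\to w^\top\Sigma w.$$

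The result follows from (d) and the Cramér–Wold device. ∎
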